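\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Impulsive deadbeat coupling of nonlinear units:\\ a local classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical controllable linear units of order $n$ can be coupled so that
they agree exactly after $n$ periodic impulses of infinite strength, on
every graph with a spanning tree. This is possible for almost every
period. We determine which nonlinear units allow the same, among analytic
single-input units near an equilibrium with controllable linearization.
For $n\leq 2$ all of them do. For $n\geq 3$, up to a change of coordinates
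and a state-dependent scaling of the input, there are exactly two for each
linearization: the linear unit and a Riccati unit. Any other unit admits
such a coupling for at most finitely many periods in each bounded interval.
\end{abstract}

\section{Introduction}\label{sec:intro}

Take a number of identical LC tanks whose inductors are nonlinear. With
$v_i$ the capacitor voltage, $\theta_i$ the flux, and $u_i$ the injected
current, suppose that they obey
\[
\dot v_i=-\sin\theta_i+u_i\,,\qquad \dot\theta_i=v_i\,.
\]
Fix a period $T\in(0,\pi)$, and let $\kappa(v,\theta)$ be the flux that an
isolated tank in the state $(v,\theta)$ will have $T$ seconds later. Near
the origin $\kappa$ is strictly increasing in $v$. At the times
$T,2T,\ldots$ let the tanks exchange charge instantaneously until their
values of $\kappa$ agree. The first exchange guarantees that the fluxes are
equal at time $2T$. The second exchange does not alter the fluxes, so it
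must equalize the voltages. Small oscillations therefore synchronize
exactly after two impulses.

If $\sin\theta_i$ is replaced by $\theta_i$ and $T=\pi/2$, then $\kappa=v$,
and we recover the circuit that motivates Tuna's paper \cite{tuna23}. It is
shown there that every controllable single-input linear unit of order $n$
has, for almost every period, a coupling that synchronizes any network with
a spanning tree in $n$ impulses of infinite strength. The tanks above
suggest that linearity plays no part in this. We ask whether that is so.
{\em Which nonlinear units admit an impulsive deadbeat coupling?}

Work on impulsive synchronization of nonlinear systems, of which
\cite{yang97} is an early example, mostly gives sufficient conditions for
asymptotic convergence. Deadbeat behavior has been studied in discrete
time, for instance in \cite{deangeli95,tuna12}. Closer to our question is
the literature on feedback linearization. Involutivity tests for
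discrete-time systems are due to Grizzle \cite{grizzle86} and Jakubczyk
\cite{jakubczyk87}, and our test for a single period is of the same kind.
Arapostathis, Jakubczyk, Lee, Marcus, and Sontag \cite{arapostathis89}
show that feedback linearizability under sample-and-hold inputs, when
required for a range of periods, places highly nongeneric constraints on
the plant. Chung and Grizzle \cite{chung90} study the corresponding question
for observers and find that in dimension two only linear systems remain.
We borrow from these papers the idea of letting the period vary. They do
not treat impulsive inputs, for which the answer turns out to be different.

We consider analytic single-input units near an equilibrium with
controllable linearization $(A,B)$. For $n\leq2$ there is no obstruction.
For $n\geq3$ we prove (Theorem~\ref{thm:main}) that the periods admitting a
deadbeat coupling have an accumulation point if and only if the unit can be
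brought, by changing coordinates and scaling the input, to one of the forms
\[
\dot x=Ax+Bu\qquad\mbox{or}\qquad \dot x=Ax+(Cx)x+Bu\,,
\]
where the row $C$ is determined by $(A,B)$. These two forms are
inequivalent. For all but countably many $T$, the $n+2$ periods
$T,2T,\ldots,(n+2)T$ already force one of them, and for $n=3$ the last of
these periods cannot be omitted. The obstruction comes from the network.
A follower can always be synchronized with its leader in $n$ impulses, at
almost every period, if the coupling may be an arbitrary function of their
two states. A chain of three units already meets the full obstruction
(Theorem~\ref{thm:chain}).

The proof uses web geometry. We show that the input directions, transported
by the free motion, form a quadrilateral web of curves. With one exception,
such webs consist of pencils of lines in projective space. This
classification is due to Damiano \cite{damiano83}, and to Blaschke in
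dimension three; see \cite[Sec.~1.2]{pirio22}. We then use the dynamics to
exclude the exceptional web and to recover the unit from the pencils.

\section{Problem statement}

We study $q$ copies of the unit
\begin{equation}\label{eqn:unit}
\dot x=f(x)+g(x)u\,,\qquad x\in\Real^n,\quad u\in\Real\,,
\end{equation}
whose states $x_1,\ldots,x_q$ are coupled through the inputs
\begin{equation}\label{eqn:input}
u_i=\mu\sum_{k=1}^\infty\delta(t-kT)\sum_{j=1}^q\gamma_{ij}
\big(\kappa(x_j)-\kappa(x_i)\big)\,.
\end{equation}
Here $T>0$ is the period, $\mu>0$ is the coupling strength, and $\kappa$ is
a scalar function. The weights $\gamma_{ij}\geq0$ define a directed graph
with an edge $j\to i$ whenever $\gamma_{ij}>0$. The network of
\cite{tuna23} is the case $f(x)=Ax$, $g(x)=B$, $\kappa(x)=Kx$.

\medskip
\noindent{\bf Standing assumptions.} Unless stated otherwise, functions and
vector fields are real analytic near the origin, identities between them
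hold near the origin, and changes of coordinates fix the origin. We assume
that $f(0)=0$ and that the pair $(A,B)=(Df(0),g(0))$ is controllable. A
{\em coupling function} is a function $\kappa$ with $\kappa(0)=0$ and
$D\kappa(0)B>0$. The graph contains a spanning tree.
\medskip

As in \cite{tuna23}, an impulse is understood as a limit of narrow pulses.
It therefore moves the states along the solution of
\[
\frac{dx_i}{ds}=g(x_i)\sum_j\gamma_{ij}\big(\kappa(x_j)-\kappa(x_i)\big)\,,
\qquad 0\leq s\leq\mu\,.
\]
We work in the limit $\mu\to\infty$. To describe it, take $\kappa$ and
$n-1$ first integrals of $g$ as coordinates on a small closed box. The first
integrals stay constant, and the values $y_i=\kappa(x_i)$ satisfy
$dy_i/ds=h_i\sum_j\gamma_{ij}(y_j-y_i)$, where $h_i=D\kappa(x_i)g(x_i)$ lies
between two positive constants. The $y_i$ remain in the convex hull of their
initial values, so no unit leaves the box. A consensus system with bounded
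continuous nonnegative weights, bounded away from zero on a fixed spanning
tree, converges to a common value \cite{moreau04}. Hence {\em an impulse
slides each unit along its orbit of $g$ until all the values of $\kappa$
agree}.

\begin{definition}
A coupling function $\kappa$ is a {\em deadbeat coupling} for the period
$T$ if there is a neighborhood $U$ of the origin such that, with
$\mu=\infty$,
\[
x_1(nT^+)=\cdots=x_q(nT^+)
\]
for all $q$, all weighted graphs with a spanning tree, and all initial
states in $U$. If such a $\kappa$ exists, $T$ is a {\em deadbeat period}
of the unit.
\end{definition}

Call $T$ {\em regular} if $(e^{AT},B)$ is controllable. By
\cite[Thm.~2]{tuna23}, every regular period of a linear unit is a deadbeat
period. Our problem is to find all the units with this property.

\section{Preliminaries}

We write $X\parallel Y$ if $X=\rho Y$ for a function $\rho$ with
$\rho(0)\neq0$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$, and $\chi_*X$ is
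the image of $X$ under a change of coordinates $\chi$. Let $\phi_t$ be the
flow of $f$. It is analytic in $(t,x)$ on a neighborhood of
$\Real\times\{0\}$. The fields
\[
g_t(x)=D\phi_t(x)^{-1}g(\phi_t(x))
\]
represent, at time zero, the direction of an impulse applied at time $t$.
They satisfy
\begin{equation}\label{eqn:transport}
g_0=g\,,\qquad(\phi_s)_*g_t=g_{t-s}\,,\qquad g_t(0)=e^{-At}B\,.
\end{equation}
We say that a period $T$ is {\em generic} if
\begin{itemize}
\item[(G1)] any $n$ of the vectors $e^{-AjT}B$, $j=0,1,\ldots,n+3$, are
independent, and
\item[(G2)] $\int_0^Te^{\nu s}ds\neq0$ for every integer combination $\nu$
of eigenvalues of $A$.
\end{itemize}
All but countably many periods are generic. Indeed, each determinant in
(G1) is analytic in $T$, and its term of order $T^{n(n-1)/2}$ is a nonzero
multiple of $\det[B\ AB\ \cdots\ A^{n-1}B]$ times a Vandermonde determinant
with distinct nodes. Each $\nu$ in (G2) excludes countably many periods.
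By (G1), generic periods are regular.

A vector field is {\em central} if it is parallel to $b-\beta x$ for some
$b\in\Real^n\setminus\{0\}$ and $\beta\in\Real$. Its orbits lie on the lines
through the point $b/\beta$, which is at infinity when $\beta=0$. A map is
{\em projective} if it has the form $\chi(x)=Sx/(1+Lx)$, with $S$
invertible and $L$ a row. These maps form a group, and differentiation gives
\begin{equation}\label{eqn:central}
\chi_*(b-\beta x)\ \parallel\ Sb-(\beta+Lb)x\,.
\end{equation}

A family of at least $n$ vector fields is {\em compatible} if any $n$ of
them are independent at the origin and any two of them span an involutive
distribution. This depends only on the directions of the fields. Central
fields that meet the first requirement also meet the second, because
$[b-\beta x,\,\tilde b-\tilde\beta x]
=\beta(\tilde b-\tilde\beta x)-\tilde\beta(b-\beta x)$.

The next two lemmas are a version of the web classification mentioned in
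Section~\ref{sec:intro}. The uniqueness claim in Lemma~\ref{lem:web} is a
local form of the fundamental theorem of projective geometry for $n+2$
pencils; compare \cite{artstein17}. We prove both lemmas directly, in the
form that we need.

\begin{lemma}\label{lem:separate}
Let $n\geq3$ and let $X_1,\ldots,X_{n+1}$ be compatible. There are
coordinates $(s_1,\ldots,s_n)$ in which $X_i\parallel\partial_i$ for
$i\leq n$ and $X_{n+1}\parallel E:=\sum_i\partial_i$. If
$X_1,\ldots,X_{n+1},Y$ is compatible, then in these coordinates
\[
Y\parallel\sum_i\alpha_i(s_i)\partial_i\,,\qquad
\alpha_i'=c\,\alpha_i+d\quad(i=1,\ldots,n)\,,
\]
where $c,d$ are constants and the numbers $\alpha_i(0)$ are nonzero and
distinct. The constant $c$ is determined by the direction of $Y$.
\end{lemma}

\begin{proof}
For each $i\leq n$ the fields $X_j$ with $j\leq n$, $j\neq i$, span an
involutive distribution. The Frobenius theorem gives a first integral $s_i$
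of it with $s_i(0)=0$ and $Ds_i(0)\neq0$. These functions are coordinates
in which $X_i\parallel\partial_i$.

Let $Y=\sum_ja_j\partial_j$ be any field for which $X_1,\ldots,X_n,Y$ is
compatible. Then $a_j(0)\neq0$ for all $j$. Since $[\partial_i,Y]$ lies in
the span of $\partial_i$ and $Y$, the function
$\omega_i=\partial_i\ln|a_j|$ is the same for all $j\neq i$. Given
$i\neq l$, choose $j\notin\{i,l\}$. Then
$\partial_l\omega_i=\partial_l\partial_i\ln|a_j|=\partial_i\omega_l$. Hence
there is a positive function $\rho$ with $\omega_i=\partial_i\ln\rho$ for
all $i$, and $\alpha_j=a_j/\rho$ depends on $s_j$ only. The $\alpha_j$ are
unique up to a common factor. This factor is constant, since it depends on
$s_1$ only and also on $s_2$ only.

Apply this to $X_{n+1}$ and replace $s_i$ by
$\int_0^{s_i}d\sigma/\alpha_i(\sigma)$. Then $X_{n+1}\parallel E$. Now let
$Y$ be as in the statement, scaled to the form
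$\sum_i\alpha_i(s_i)\partial_i$ in the new coordinates. The independence of
$E$, $Y$, and the $\partial_l$ with $l\neq i,j$ gives
$\alpha_i(0)\neq\alpha_j(0)$. Since $[E,Y]=\sum_i\alpha_i'\partial_i$, there
are functions $c,d$ with $\alpha_i'=c\alpha_i+d$ for all $i$. Equations $i$
and $j$ can be solved for $c$ and $d$, which therefore depend only on
$(s_i,s_j)$. As $n\geq3$, any given variable is avoided by some such pair.
So $c$ and $d$ are constants. They are determined by the $\alpha_i$, and a
common constant factor in the $\alpha_i$ does not change $c$.
\end{proof}

\begin{lemma}\label{lem:web}
Let $n\geq3$ and let $X_1,\ldots,X_{n+2}$ be compatible.
\begin{itemize}
\item[(i)] There are coordinates in which all these fields are central.
Any two such coordinate systems differ by a projective map.
\item[(ii)] In such coordinates, all the noncentral fields $Y$ for which
$X_1,\ldots,X_{n+2},Y$ is compatible are parallel to one another.
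\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:separate} we may take
$X_{n+2}=\sum_i\alpha_i(s_i)\partial_i$ with $\alpha_i'=c\alpha_i+d$. Define
new coordinates $\xi_i=\int_0^{s_i}e^{-c\sigma}d\sigma$. A field
$\sum_i\eta_i(s_i)\partial_i$ with $\eta_i'=c\eta_i+\tilde d$, for any
constant $\tilde d$, has in these coordinates the components
\begin{equation}\label{eqn:components}
\eta_ie^{-cs_i}=\eta_i(0)+\tilde d\,\xi_i\,.
\end{equation}
Thus $E$ and $X_{n+2}$ are central. So are $X_1,\ldots,X_n$, which are
parallel to the unit vectors $e_1,\ldots,e_n$.

Suppose the fields are also central in coordinates $\zeta$. By
\eqref{eqn:central}, after a projective map we may assume
\[
X_i\parallel e_i\ \ (i\leq n)\,,\qquad
X_{n+1}\parallel\one-\tilde c\,\zeta\,,\qquad
X_{n+2}\parallel a+\tilde d\,\zeta\,,
\]
where $\one$ is the vector of all ones. The first condition makes $\zeta_i$
a function of $s_i$ alone. The second says that
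$\zeta_i'/(1-\tilde c\zeta_i)$ is the same for all $i$, and so it is a
nonzero constant. By scaling $\zeta$ we make this constant equal to one.
Then $\zeta_i=\int_0^{s_i}e^{-\tilde c\sigma}d\sigma$. By the third
condition, $X_{n+2}\parallel\sum_i\eta_i\partial_i$ with
$\eta_i=(a_i+\tilde d\zeta_i)e^{\tilde cs_i}$, and these functions satisfy
$\eta_i'=\tilde c\eta_i+\tilde d$. Lemma~\ref{lem:separate} gives
$\tilde c=c$. Hence $\zeta=\xi$, which proves (i).

For (ii), take $Y=\sum_i\eta_i(s_i)\partial_i$ with
$\eta_i'=\tilde c\eta_i+\tilde d$. Since $Y$ is not central,
\eqref{eqn:components} shows that $\tilde c\neq c$. The components of
$[X_{n+2},Y]$ are $(\tilde c-c)\alpha_i\eta_i+\tilde d\alpha_i-d\eta_i$.
By involutivity there are functions $p,r$ with
\[
\alpha_i\eta_i=p\,\alpha_i+r\,\eta_i\qquad(i=1,\ldots,n)\,.
\]
Independence gives $\alpha_i\eta_j\neq\alpha_j\eta_i$ for $i\neq j$. So any
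two of these equations determine $p$ and $r$, and as in
Lemma~\ref{lem:separate} both are constant. If $p=0$ then all the $\alpha_i$
equal $r$, and if $r=0$ then all the $\eta_i$ equal $p$. Neither is
possible. Put $w_i=\alpha_i-r$. Then $w_i(\eta_i-p)=pr\neq0$, so that
$\eta_i=p+pr/w_i$. Substituting this in $\eta_i'=\tilde c\eta_i+\tilde d$
yields
\[
(\tilde cp+\tilde d)\,w_i^2+pr(c+\tilde c)\,w_i+pr(cr+d)=0\,.
\]
The $n\geq3$ numbers $w_i(0)$ are distinct, so all three coefficients
vanish. Therefore $\tilde c=-c$, $c\neq0$, and $r=-d/c$. It follows that
$\eta_i=pc\,\alpha_i/(c\alpha_i+d)$. The direction of $Y$ is thus determined
by $X_1,\ldots,X_{n+2}$.
\end{proof}

For a row $H$, the Riccati field $Ax+(Hx)x$ has the projective flow
\begin{equation}\label{eqn:flow}
x\mapsto\frac{e^{At}x}{1-HJ_tx}\,,\qquad J_t=\int_0^te^{As}ds\,.
\end{equation}
Conversely, one generic time is enough to recognize such a field.

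\begin{lemma}\label{lem:drift}
If $T$ is generic and $\phi_T$ is projective, then $f(x)=Ax+(Hx)x$ for some
row $H$.
\end{lemma}

\begin{proof}
We have $\phi_T(x)=e^{AT}x/(1+Lx)$ for some $L$, and $J_T$ is invertible by
(G2). Let $H=-LJ_T^{-1}$ and $f_0(x)=Ax+(Hx)x$. By \eqref{eqn:flow}, $f$ and
$f_0$ have the same time-$T$ map. Suppose $f\neq f_0$, and let $h$ be the
lowest nonzero homogeneous part of $f-f_0$, of degree $k\geq2$. The two
flows agree below degree $k$. By variation of constants, their terms of
degree $k$ at time $T$ differ by
\[
e^{AT}\int_0^Te^{-As}h(e^{As}x)\,ds
=e^{AT}\Big(\int_0^Te^{s\mathcal L}ds\Big)h\,,
\]
where $\mathcal Lh=Dh\,Ax-Ah$ acts on homogeneous polynomial fields of
degree $k$. The eigenvalues of $\mathcal L$ have the form
$\lambda_{i_1}+\cdots+\lambda_{i_k}-\lambda_j$, the $\lambda_i$ being the
eigenvalues of $A$. By (G2) the integral operator is invertible. Hence
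$h=0$, a contradiction.
\end{proof}

It remains to say when two units are regarded as the same.

\begin{definition}
Two units are {\em equivalent} if there is a change of coordinates $\chi$
such that their fields $(f,g)$ and $(\tilde f,\tilde g)$ satisfy
$\chi_*f=\tilde f$ and $\chi_*g\parallel\tilde g$.
\end{definition}

Feedback that modifies $f$ is not allowed here, since the units receive no
input between impulses.

\section{Main result}

Let $C=e_n^\top[B\ AB\ \cdots\ A^{n-1}B]^{-1}$. This is the row with
$CA^jB=0$ for $0\leq j\leq n-2$ and $CA^{n-1}B=1$.

\begin{theorem}\label{thm:main}
Let the unit~\eqref{eqn:unit} satisfy the standing assumptions, and let
$n\geq3$. The following are equivalent.
\begin{itemize}
\item[(a)] The deadbeat periods have an accumulation point in $[0,\infty)$.
\item[(b)] For some generic $T$, all of $T,2T,\ldots,(n+2)T$ are deadbeat
periods.
\item[(c)] The unit is equivalent to
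\begin{equation}\label{eqn:normal}
\dot x=Ax+\varepsilon(Cx)x+Bu
\end{equation}
with $\varepsilon=0$ or $\varepsilon=1$.
\item[(d)] Every regular period is a deadbeat period.
\end{itemize}
Moreover, the unit~\eqref{eqn:normal} with $\varepsilon=1$ is not
equivalent to any linear unit.
\end{theorem}

We begin with the case of a single period. The next theorem also shows that
allowing the coupling~\eqref{eqn:input} more than $n$ impulses would not
enlarge the class of units. Let
$\Delta_T={\rm span}\{g_T,g_{2T},\ldots,g_{(n-1)T}\}$.

\begin{theorem}\label{thm:single}
Let the unit~\eqref{eqn:unit} satisfy the standing assumptions, and let
$T>0$ and $\mu=\infty$. For a coupling function $\kappa$ the following are
equivalent.
\begin{itemize}
\item[(i)] $\kappa$ is a deadbeat coupling for the period $T$.
\item[(ii)] There is an $N$ such that, on the graph $1\to2$, we have
$x_1(NT^+)=x_2(NT^+)$ for all initial states near the origin.
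\item[(iii)] $D\kappa\,g_{jT}=0$ for $j=1,\ldots,n-1$.
\end{itemize}
Such a $\kappa$ exists if and only if $T$ is regular and $\Delta_T$ is
involutive. In particular, for $n\leq2$ every regular period is a deadbeat
period. If $n\geq3$ and $T$ is a deadbeat period, then
${\rm span}\{g_0,g_T\}$ is involutive.
\end{theorem}

\begin{proof}
Write $\phi=\phi_T$. That (i) implies (ii) is immediate.

Assume (ii). Unit 1 moves freely, and each impulse slides unit 2 along $g$
onto the level set of $\kappa$ through unit 1. When the two states coincide,
the derivative of this slide with respect to $x_2$ is the projection
$P=I-g\,D\kappa/(D\kappa\,g)$. Hence the derivative of $x_2(kT^+)$ with
respect to $x_2(0)$, at $x_1(0)=x_2(0)=x$, is
\[
M_k(x)=M(\phi^{k-1}(x))\cdots M(\phi(x))M(x)\,,\qquad
M(x)=P(\phi(x))D\phi(x)\,,
\]
with $M_0=I$. By (ii), $M_N=0$. Note that $\ker M_k\subset\ker M_{k+1}$ and
\begin{equation}\label{eqn:cocycle}
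M_{k+1}(x)=M_k(\phi(x))M(x)\,.
\end{equation}
By analyticity, $M_k$ has a constant rank $r_k$ on an open dense subset of a
neighborhood of the origin. If $r_{k+1}=r_k$, then $\ker M_{k+1}=\ker M_k$
on such a subset. Since $\phi$ is a local diffeomorphism,
\eqref{eqn:cocycle} then gives $r_{k+2}=r_{k+1}$. As $r_0=n$ and $r_N=0$,
the ranks must decrease strictly until they reach zero. Thus $M_n=0$.

The range of $M(x)$ is $\ker D\kappa(\phi(x))$, so \eqref{eqn:cocycle} gives
$\ker D\kappa\subset\ker M_{n-1}$. Each of the $n-1$ factors of $M_{n-1}$
has a one-dimensional kernel. Therefore $\ker M_{n-1}=\ker D\kappa$, and for
(iii) it suffices to prove $M_jg_{jT}=0$ for $1\leq j\leq n-1$. By
\eqref{eqn:transport},
\[
M(x)g_{jT}(x)=(Pg_{(j-1)T})(\phi(x))\,.
\]
For $j=1$ this is zero. If $j\geq2$ and the claim holds for $j-1$, then
$g_{(j-1)T}$ lies in $\ker M_{j-1}\subset\ker D\kappa$ and is fixed by $P$.
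Hence $M_jg_{jT}=(M_{j-1}g_{(j-1)T})\circ\phi=0$. This proves (iii).

Assume (iii), and define $z_j=\kappa\circ\phi^{-j}$ for $j=0,\ldots,n-1$.
With $K=D\kappa(0)$, the matrix with the entries
\[
Dz_j(0)\,e^{AlT}B=Ke^{A(l-j)T}B\,,\qquad 0\leq j,l\leq n-1\,,
\]
is triangular, and its diagonal entries are $KB>0$. So the $z_j$ are
coordinates and $T$ is regular. By \eqref{eqn:transport},
\begin{equation}\label{eqn:z}
Dz_j\,g_t=(D\kappa\,g_{t+jT})\circ\phi^{-j}\,.
\end{equation}
With $t=0$, this shows that impulses do not change $z_1,\ldots,z_{n-1}$.
Each impulse makes $z_0$ the same for all units, and the free motion shifts
the coordinates, since $z_j\circ\phi=z_{j-1}$. By induction, after $k\leq n$
impulses all units share the values of $z_0,\ldots,z_{k-1}$. Impulses
preserve every small box in these coordinates, so the neighborhood $U$ can
be chosen independently of the graph. This proves (i).

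If (iii) holds, then $T$ is regular and $\Delta_T=\ker D\kappa$ is
involutive. Conversely, let $T$ be regular and $\Delta_T$ involutive. The
Frobenius theorem gives a first integral $\kappa$ of $\Delta_T$ with
$\kappa(0)=0$ and $D\kappa(0)\neq0$. Regularity gives $D\kappa(0)B\neq0$, so
one of $\pm\kappa$ is a coupling function satisfying (iii). For $n\leq2$
involutivity is automatic. Finally, let $n\geq3$ and let (iii) hold. By
\eqref{eqn:z}, the independent fields $g_0$ and $g_T$ both annihilate
$z_1,\ldots,z_{n-2}$. They therefore span the tangent planes of the common
level surfaces of these functions.
\end{proof}

By (iii), equivalent units have the same deadbeat periods.

One may suspect that the involutivity condition is caused by the special
form of \eqref{eqn:input}. To test this, replace $\kappa(x_j)-\kappa(x_i)$
by $\psi(x_i,x_j)$, where $\psi$ is any smooth function with $\psi(x,x)=0$
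and $D_1\psi(0,0)B<0$. Here $D_1$ is the derivative in the first argument.
Call such a $\psi$ a {\em two-point coupling}. Near the origin,
$\psi(\cdot,x)$ decreases along the orbits of $g$ at a rate bounded away
from zero. So on the chain $1\to2\to3$, an impulse of infinite strength
leaves $x_1$ in place and slides $x_2$ and $x_3$ along $g$ to the unique
nearby points with $\psi(x_2,x_1)=\psi(x_3,x_2)=0$.

\begin{theorem}\label{thm:chain}
Let the unit~\eqref{eqn:unit} satisfy the standing assumptions, let $T$ be
regular, and let $\mu=\infty$. For initial states near the origin, there is
a two-point coupling that synchronizes the pair $1\to2$ in $n$ impulses.
There is one that synchronizes the chain $1\to2\to3$ in $n$ impulses if and
only if $T$ is a deadbeat period.
\end{theorem}

\begin{proof}
Let $e^{sX}$ denote the flow of a field $X$. Since $T$ is regular, any two
states $x',x$ near the origin satisfy
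\[
x'=e^{s_0g_0}\circ e^{s_1g_T}\circ\cdots\circ e^{s_{n-1}g_{(n-1)T}}(x)
\]
for a unique small vector $(s_0,\ldots,s_{n-1})$, analytic in $(x',x)$. Call
it the offset of $x'$ from $x$. Sliding $x'$ along $g$ changes only $s_0$.
By \eqref{eqn:transport},
\begin{equation}\label{eqn:commute}
\phi_T\circ e^{sg_t}=e^{sg_{t-T}}\circ\phi_T\,.
\end{equation}
So one period of free motion turns the offset $(0,s_1,\ldots,s_{n-1})$ into
$(s_1,\ldots,s_{n-1},0)$. With $\psi(x',x)=-s_0$, the offset of unit 2 from
unit 1 therefore vanishes after $n$ impulses. (This is the nested-set
construction of deadbeat control; compare \cite{tuna12}.)

If $T$ is a deadbeat period, then $\psi(x',x)=\kappa(x)-\kappa(x')$ serves
for the chain. Conversely, suppose that some $\psi$ does. Consider the two
hypersurfaces through $x$ given by
\[
Z(x)=\{x':\psi(x',x)=0\}\,,\qquad R(x)=\{x':s_0(x',x)=0\}\,.
\]
The tangent space of $R(x)$ at $x$ is $\Delta_T(x)$. Any triple near the
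origin with $x_2\in Z(x_1)$ and $x_3\in Z(x_2)$ is unchanged by an impulse,
and so it occurs at time $T^+$ for suitable initial states. Unit 3 then
meets unit 1 after $n-1$ further slides, say of sizes
$\sigma_1,\ldots,\sigma_{n-1}$. By \eqref{eqn:commute}, the offset of $x_3$
from $x_1$ is $(0,-\sigma_1,\ldots,-\sigma_{n-1})$. Hence, near the origin,
\[
Z(x_2)\subset R(x_1)\qquad\mbox{whenever } x_2\in Z(x_1)\,.
\]
Taking $x_2=x_1=x$ gives $Z(x)\subset R(x)$, so the tangent space of $Z(x)$
at $x$ is $\Delta_T(x)$. For general $x_2\in Z(x_1)$, both $Z(x_1)$ and
$Z(x_2)$ pass through $x_2$ and lie in the hypersurface $R(x_1)$. They
therefore have the same tangent space at $x_2$, namely $\Delta_T(x_2)$. Thus
every $Z(x_1)$ is an integral manifold of $\Delta_T$. So $\Delta_T$ is
involutive, and Theorem~\ref{thm:single} applies.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.} Only countably many periods
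fail to be generic or regular, so (d) implies (a) and (b). We show next that
each of (a) and (b) implies the statement
\begin{itemize}
\item[($*$)] for some generic $T$, ${\rm span}\{g_0,g_{jT}\}$ is involutive
for $j=1,\ldots,n+2$.
\end{itemize}
For (b) this is the last claim of Theorem~\ref{thm:single}. For (a),
consider
\begin{equation}\label{eqn:W}
W(t,x)=g_0\wedge g_t\wedge[g_0,g_t]\,.
\end{equation}
Each Taylor coefficient of $W(t,\cdot)$ at the origin is an analytic
function of $t\in\Real$. By Theorem~\ref{thm:single} it vanishes at every
deadbeat period, and so under (a) it vanishes for all $t$. Then ($*$) holds
for every generic $T$.

\smallskip
{\em From ($*$) to (c).} Put $G_j=g_{jT}$. By \eqref{eqn:transport} and
($*$), the fields $G_i$ and $G_j$ span an involutive distribution whenever
$1\leq|i-j|\leq n+2$. Together with (G1), this shows that both of the
families $G_0,\ldots,G_{n+2}$ and $G_1,\ldots,G_{n+3}$ are compatible. Use
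Lemma~\ref{lem:web}(i) to make $G_1,\ldots,G_{n+2}$ central. Composing with
a linear map, we may assume that this change of coordinates has derivative
$I$ at the origin, so that $(A,B)$ is unchanged.

By (G1), $G_0$ and $G_{n+3}$ are not parallel. By Lemma~\ref{lem:web}(ii),
at least one of them is central. We thus have $n+3$ consecutive central
fields $G_j$. Since $(\phi_T)_*G_j=G_{j-1}$, the map $\phi_T$ carries the
last $n+2$ of them to the first $n+2$. By the uniqueness in
Lemma~\ref{lem:web}(i), $\phi_T$ is projective. It follows that
$g=(\phi_T)_*G_1$ is central, say $g\parallel B-\beta x$. Apply the change
of coordinates $x\mapsto x/(1+Lx)$ with $LB=-\beta$. Then $g\parallel B$ by
\eqref{eqn:central}, and $\phi_T$ is still projective. Lemma~\ref{lem:drift}
now gives $f(x)=Ax+(Hx)x$.

It remains to normalize $H$. A further change $y=x/(1+Lx)$ with $LB=0$
preserves $g\parallel B$ and turns the free motion into
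\[
\dot y=Ay+\big((H-LA)y\big)y\,.
\]
By controllability we can choose $L$ with $LB=0$ and $LA^{j+1}B=HA^jB$ for
$0\leq j\leq n-2$. Then $H-LA=\varepsilon C$ for some real $\varepsilon$. If
$\varepsilon\neq0$, the coordinates $\varepsilon y$ give \eqref{eqn:normal}
with $\varepsilon=1$.

\smallskip
{\em From (c) to (d).} For the unit~\eqref{eqn:normal} we have
$g_t=(\phi_{-t})_*B$. By \eqref{eqn:flow} and \eqref{eqn:central},
\begin{equation}\label{eqn:beta}
g_t\parallel e^{-At}B-\beta(t)x\,,\qquad
\beta(t)=\varepsilon\int_0^tCe^{-As}B\,ds\,.
\end{equation}
Let $T$ be regular. Then the vectors $b_j=e^{-AjT}B$, $0\leq j\leq n-1$,
form a basis. Define rows $K$ and $L$ by
\[
Kb_0=1\,,\qquad Kb_j=0\ \ (j\geq1)\,,\qquad Lb_j=-\beta(jT)\ \ (j\geq0)\,.
\]
In the coordinates $y=x/(1+Lx)$ we have $g_{jT}\parallel b_j$ for these $j$,
by \eqref{eqn:central}. Hence
\begin{equation}\label{eqn:kappa}
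\kappa(x)=\frac{Kx}{1+Lx}
\end{equation}
satisfies condition (iii) of Theorem~\ref{thm:single}, and $T$ is a deadbeat
period.

\smallskip
{\em Inequivalence.} Suppose that $\chi$ is an equivalence from
\eqref{eqn:normal}, with $\varepsilon=1$, to a linear unit. It carries each
of the central fields \eqref{eqn:beta} to a field of constant direction.
For generic $T$ the fields $g_0,g_T,\ldots,g_{(n+1)T}$ are compatible, so
$\chi(x)=Sx/(1+Lx)$ by Lemma~\ref{lem:web}(i). By \eqref{eqn:central},
$\beta(t)+Le^{-At}B=0$ for all $t$. Setting $t=0$ gives $LB=0$.
Differentiating gives $(C-LA)e^{-At}B=0$ for all $t$, so that $C=LA$. Then
$LA^jB=0$ for $0\leq j\leq n-1$. This forces $L=0$ and hence $C=0$, which is
false.\hfill$\blacksquare$

\medskip
The row $K$ in \eqref{eqn:kappa} is the normalized deadbeat gain of
\cite{tuna23}. The nonlinearity enters only through the denominator.

We close with two examples. The first shows that feedback linearizability in
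continuous time does not suffice for the conditions of
Theorem~\ref{thm:main}.

\begin{example}\rm
Consider the Lorenz unit
\[
\dot\xi_1=a(\xi_2-\xi_1)+u\,,\qquad
\dot\xi_2=r\xi_1-\xi_2-\xi_1\xi_3\,,\qquad
\dot\xi_3=\xi_1\xi_2-b\xi_3\,,
\]
with $(a,r,b)=(10,28,8/3)$, near the equilibrium $(\sqrt{72},\sqrt{72},27)$.
Let $X_0=g$, $X_{j+1}=[f,X_j]$, and $w=\xi_3-r$. Then
\[
X_1=(a,\ w,\ -\xi_2)\,,\qquad
X_2=\big(a^2-aw,\ (a+1-b)w-br,\ (1-a-b)\xi_2\big)\,.
\]
At the equilibrium, $\det[X_0\ X_1\ X_2]=\xi_2(2(1-b)w-br)$ is nonzero, so
the linearization is controllable. Since $[X_0,X_1]=0$, the unit is feedback
linearizable there. We also have $[X_0,X_2]=0$, and hence
$[X_0,X_3]=-[X_1,X_2]$ by the Jacobi identity. Substituting
$g_t=\sum_jt^jX_j/j!$ in \eqref{eqn:W} gives
\[
W=-\frac{t^4}{6}\Big(2(1-b)(w^2-\xi_2^2)-brw\Big)+O(t^5)\,.
\]
We saw that (a) forces $W=0$, so (a) fails. Each bounded interval therefore
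contains at most finitely many deadbeat periods, and no sufficiently short
period is one of them.
\end{example}

The second example shows that isolated deadbeat periods do occur, and that
for $n=3$ the list of five periods in (b) cannot be shortened to its first
four.

\begin{example}\rm
Let $A={\rm diag}(-3,-4,-5)$, $B=\one$, and $b_j=e^{-Aj}B$. The eigenvalues
are real, and a nontrivial combination of $e^{3t},e^{4t},e^{5t}$ has at most
two real zeros. So every period is generic. The five central fields
\[
G_j=b_j\quad(j=0,1,2,3)\,,\qquad G_4=b_4-x
\]
are compatible. Apply Lemma~\ref{lem:separate} to $G_1,\ldots,G_4$ and
compose with a linear map. This gives a change of coordinates $\chi$ with
$D\chi(0)=I$ and $\chi_*G_j\parallel b_j$ for $j=1,\ldots,4$. The map
$\Phi=e^A\chi$ then satisfies $\Phi_*G_j\parallel G_{j-1}$ for these $j$.

The eigenvalues of $D\Phi(0)=e^A$ are nonzero and lie in the open unit disc,
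and none is a product of two or more of them, repetitions allowed. By
Poincar\'e's theorem \cite[Ch.~5]{arnold88}, an analytic map with these
properties is conjugate to its linear part by an analytic change of
coordinates with derivative $I$ at the origin. This conjugacy is unique, and
hence real. Transporting $Ax$ by it gives a field $f$ with $Df(0)=A$ and
$\phi_1=\Phi$. Take $g=B$. Then $g_j\parallel G_j$ for $j=0,\ldots,4$. Thus
${\rm span}\{g_0,g_j\}$ is involutive for $j=1,\ldots,4$, and by
\eqref{eqn:transport} so is $\Delta_j={\rm span}\{g_j,g_{2j}\}$. By
Theorem~\ref{thm:single}, the periods $1,2,3,4$ are deadbeat.

Suppose that $5$ were a deadbeat period too. By Theorem~\ref{thm:main},
there would be coordinates in which all the $g_t$ are central and $\phi_1$
is projective. The fields $g_0,\ldots,g_4$ are already central in the
present coordinates, so Lemma~\ref{lem:web}(i) would make $\Phi$ projective.
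Then $\chi(x)=x/(1+Lx)$, and \eqref{eqn:central} would require
$Lb_1=Lb_2=Lb_3=0$ and $Lb_4=-1$. This is impossible, because $b_1,b_2,b_3$
form a basis.
\end{example}

\section{Conclusion}

We classified the analytic single-input units that admit an impulsive
deadbeat coupling for every regular period, near an equilibrium with
controllable linearization. In order at most two every unit qualifies. In
higher orders, up to equivalence, only the linear unit and one Riccati unit
qualify for each linearization, and the linear fractional function
\eqref{eqn:kappa} serves as the coupling. The difference arises because two
independent direction fields always span an involutive distribution in the
plane. From dimension three on, requiring this of sufficiently many
transported input directions determines a projective structure, which the
free motion must preserve.

Our results do not cover units with several inputs, or general two-point
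couplings that are allowed more than $n$ impulses. We also do not know
whether the number $n+2$ in Theorem~\ref{thm:main} can be lowered when
$n\geq4$.

\end{document}
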